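\documentclass[10pt,peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\def\theequation{\arabic{section}.\arabic{equation}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A sharp condition for observer design in triangular systems with asynchronous couplings and generic gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-output nonlinear triangular systems of dimension $n\ge3$ whose couplings may vanish on intervals and need never be nonzero at the same time. We attach to the couplings a number $\kappa$: the number of tokens that they can carry to the output when each intermediate state holds one token at a time. For any system with $C^2$ data, after a generic, known and arbitrarily small modulation of the coupling gains, every trajectory with $\kappa\ge2n+1$ is determined by its output. If the modulated system is forward complete, an observer without delay or switching recovers these trajectories in finite time. For couplings independent of the output, the bound is exact for every activity pattern: if $\kappa\le2n$ on the half-line, there is a smooth globally Lipschitz drift that admits no observer for an open set of gains. If the couplings depend only on the input and at most one is nonzero at a time, a generic input can replace the modulation in the sufficiency result.
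\end{abstract}

\begin{IEEEkeywords}observer design, nonlinear triangular systems, generic observability, exclusion process.\end{IEEEkeywords}

\section{Introduction}

Much of the global theory of nonlinear observers rests on triangular forms, in which information reaches the output by passing from each state to the preceding one. We consider the systems
\begin{subequations}\label{sys}
\begin{align}
\dot x_i&=f_i(t,x_1,\ldots,x_i,u)+a_i(t,x_1,u)x_{i+1},\quad i=1,\ldots,n-1,\\
\dot x_n&=f_n(t,x_1,\ldots,x_n,u),\qquad y=x_1,
\end{align}
\end{subequations}
with state $x\in\R^n$, $n\ge3$, input $u\in\R^p$ and output $y$. We call $f$ the \emph{drift} and the $a_i$ the \emph{couplings}.

The assumptions on the couplings under which the observer design problem (ODP) is solvable have been weakened in stages. Classical high-gain designs keep the $a_i$ away from zero \cite{APA,GHO,GK}. Boskos and Tsinias \cite{BT} require them to be nonzero almost everywhere along trajectories. Theodosis, Boskos and Tsinias \cite{TBT} let them vanish on intervals, provided that all are nonzero together at a sequence of instants, and obtain a delayed switching observer. In each case there are instants at which the state can be computed by differentiating the output. When the couplings take turns, there is no such instant. Information about $x_n$ must then wait in the intermediate states, where the drift distorts it and can erase it.

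This paper determines how much activity of the couplings is needed when the drift is arbitrary and the coupling gains are generic. The answer is given by one combinatorial quantity, the \emph{throughput} $\kappa$, which depends only on the times at which each coupling is nonzero. For $C^2$ data and generic gains, $\kappa\ge2n+1$ implies global observability, and under forward completeness it implies solvability of the ODP. In particular, it is then enough that each coupling, separately, be nonzero at arbitrarily large times. Conversely, any output-independent couplings with $\kappa\le2n$ fail for some drift and an open set of gains. The proof of sufficiency shows that each token imposes one independent equation on a pair of trajectories with the same output, while such pairs have only $2n$ parameters.

Section \ref{sec:main} contains the definitions and the main results (Propositions \ref{suff} and \ref{nec} and Corollary \ref{odp}). Section \ref{sec:prel} gives a minimum cut formula for $\kappa$, the observer and a transversality lemma. Sections \ref{sec:suff} and \ref{sec:nec} prove sufficiency and necessity.

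\section{Notations, Definitions and Main Results}\label{sec:main}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\epsilon_1,\ldots,\epsilon_n$ for the standard basis of $\R^n$, $\bar O$ for the closure of a set $O$, and $s_\pm:=\max\{\pm s,0\}$. A vector field is \emph{triangular} if its $i$th component depends only on the first $i$ coordinates. Manifolds are $C^1$, nonempty and second countable. The initial time $t_0\ge0$ is fixed, and $J$ denotes either $[t_0,T]$ or $[t_0,\infty)$.

\subsection{Definitions and Main Results}
The following assumption is in force throughout.

\noindent\textbf{H1.} The maps $f_i$ and $a_i$ are continuous and have continuous partial derivatives of orders one and two in $(x,u)$. Inputs are $C^1$.

A \emph{gain} is a map $\phi\in C^1([t_0,\infty);\R^{n-1})$. The system with gain $\phi$ is \eqref{sys} with $a_i$ replaced by
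\begin{equation}
b_i:=\exp(\phi_i(t))\,a_i(t,x_1,u).
\end{equation}
Thus $\phi=0$ gives \eqref{sys}. A gain changes neither the drift, nor the output map, nor the zero sets of the maps $a_i$. Like the input, it is known to the observer.

\begin{dfn}
Fix $u$ and $\phi$. A solution $x(\cdot)$ is \emph{determined} on $[t_0,T]$ if no other solution on $[t_0,T]$, from any initial state in $\R^n$, has the same output, and the variational equation along $x(\cdot)$ has no nonzero solution whose first component vanishes on $[t_0,T]$. For a forward complete system, \emph{the ODP is solvable} if there is a causal map $y(\cdot)\mapsto\hat x(\cdot)$ such that $\hat x(t)-x(t)\to0$ for every initial state.
\end{dfn}

Given a solution on $J$, consider the open sets
\begin{equation}
O_i:=\{t\in\operatorname{int}J:\ a_i(t,y(t),u(t))\ne0\},\quad i=1,\ldots,n-1.
\end{equation}
Regard $1,\ldots,n$ as sites on a line, with link $i$ leading from site $i+1$ to site $i$. Token $k=1,2,\ldots$ starts at site $\min\{k,n\}$, so the last site has an unlimited supply. Link $i$ can be crossed only at times in $O_i$, and each of the sites $2,\ldots,n-1$ holds at most one token at a time. We count the tokens that can be collected at site $1$, including the one that starts there.

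\begin{dfn}
A \emph{move} is a pair $(k,i)$ with $1\le i<\min\{k,n\}$; it stands for token $k$ crossing link $i$. Its \emph{predecessors} are those of the pairs $(k,i+1)$ and $(k-1,i-1)$ that are moves. A \emph{$K$-schedule} assigns to each move with $k\le K$ a time $t_{k,i}\in O_i$ strictly later than the times of its predecessors. The \emph{throughput} $\kappa(J)\in\{1,2,\ldots,\infty\}$ is the supremum of the $K$ for which a $K$-schedule exists.
\end{dfn}

The two predecessors express that the token has reached site $i+1$ and that site $i$ has been vacated. The times of a schedule can always be perturbed slightly. Here are three basic cases.
\begin{itemize}
\item If the $O_i$ have a common point, then $\kappa=\infty$.
\item If the couplings act in disjoint pulses in the order $n-1,\ldots,1$, repeated $N$ times, then $\kappa=N+1$. Token $k$ can use round $k-1$, and no two tokens can use the same pulse of link $1$.
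\item If each of $2K-3$ successive disjoint intervals meets every $O_i$, then $\kappa\ge K$: place the move $(k,i)$ in interval number $2k-i-2$. Hence $4n-1$ such intervals give $\kappa\ge2n+1$.
\end{itemize}

\begin{dfn}
A closed set $\mathcal K\subset C^1([t_0,s];\R^q)$ is \emph{thin} if there is a finite-dimensional space $V$ of polynomial maps such that $\mathcal K$ meets every translate of $V$ in a set of Lebesgue measure zero. A property holds for \emph{generic} $v\in C^1([t_0,\infty);\R^q)$ if there are countably many times $s_m$ and thin sets $\mathcal K_m$ such that it holds whenever $v|_{[t_0,s_m]}\notin\mathcal K_m$ for all $m$.
\end{dfn}

Thin sets are nowhere dense. By Baire's theorem, any signal can therefore be approximated by signals having a given generic property, uniformly on $[t_0,\infty)$ together with its derivative. Generic properties are also prevalent \cite{HSY}. For instance, by Fubini's theorem they hold almost surely for $v_0(t)+\sum_m\xi_m(t-t_0)^m/m!$, where $v_0$ is any signal and the $\xi_m$ are independent and uniform on $[-\varepsilon,\varepsilon]^q$.

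The next assumption is used only where it is stated.

\noindent\textbf{H2.} The couplings depend only on $u$, and $a_ia_j\equiv0$ for $i\ne j$.

\begin{prop}\label{suff}
Let $M\subset\R^n$ be a submanifold of dimension $d$, $0\le d\le n$. Consider the property

\noindent(P) for every $T>t_0$, every solution on $[t_0,T]$ with $x(t_0)\in M$ and $\kappa([t_0,T])\ge n+d+1$ is determined on $[t_0,T]$.

\noindent(i) For each input $u$, (P) holds for generic $\phi$.

\noindent(ii) Under H2, (P) holds with $\phi=0$ for generic $u$.
\end{prop}

Thus throughput $n+1$ identifies a given initial state among all others, and throughput $2n+1$ identifies all initial states at once. The couplings may change sign, and their zero sets are arbitrary. The second result shows that, for output-independent couplings, the bound is exact for every activity pattern.

\begin{prop}\label{nec}
Let the couplings be continuous functions of $t$ alone, and let $\kappa:=\kappa(J)$.

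\noindent(i) If $\kappa<n$, then for any drift and gain, every nonempty open set of initial states whose solutions exist on $J$ contains two states with the same output on $J$.

\noindent(ii) Let $M$ be as above and $\kappa\le n+d$. There are $T_1>t_0$, $\delta>0$ and a $C^\infty$ drift, globally Lipschitz in $x$, with the following property. For every gain with $|\phi|<\delta$ on $[t_0,T_1]$, there are solutions $x$ and $\bar x$ with $x(t_0)\in M$ that have the same output on $J$ and whose difference does not tend to zero.

\noindent(iii) If $\kappa<\infty$, there is a $C^\infty$ drift, linear in $x$, for which \eqref{sys} has a nonzero solution with $y=0$ on $J$.
\end{prop}

\begin{cor}\label{odp}
(i) For each input $u$ and generic $\phi$ the following holds. If the system with gain $\phi$ is forward complete, then, for almost every choice of its poles, the observer \eqref{obs} without noise gives $\hat x(t)=x(t)$ for all large $t$ along every solution with $\kappa([t_0,\infty))\ge2n+1$. This includes every solution along which each $a_i$ is nonzero at arbitrarily large times. Under H2 the same holds with $\phi=0$ for generic $u$.

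\noindent(ii) Fix an input and couplings that do not depend on $x_1$. Then
\[
\kappa([t_0,\infty))\ge2n+1
\]
if and only if, for every drift that satisfies H1 and is globally Lipschitz in $x$, the ODP is solvable for generic $\phi$.
\end{cor}

\begin{exm}
Let $t_0=0$ and consider
\begin{equation}
\dot x_1=f_1+u_+^3x_2,\qquad\dot x_2=f_2+u_-^3x_3,\qquad\dot x_3=f_3,\qquad y=x_1 .
\end{equation}
Here H2 holds, and no constant input makes the system observable. An input with $|u(t)-\sin t|<1$ has six positive excursions in $[0,11\pi]$ separated by negative ones, so $\kappa\ge7=2n+1$. Whatever the drift, a generic input of this kind determines every solution defined on $[0,11\pi]$. For $u=\sin t$ on $[0,9\pi]$ we have $\kappa=6$, and some drift makes the system unobservable on that interval for all small gains.

To see why genericity is needed, take $u=\sin t$, $f_1=f_2=0$ and $f_3=-(3\pi/4)^2u_-^3x_2$. The integral of $u_-^3$ over a negative half-wave is $4/3$, so each such half-wave maps $(x_2,x_3)$ to $-(x_2,x_3)$. The solution from $(0,0,1)$ has zero output for all time, although $\kappa([0,\infty))=\infty$.
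\end{exm}

\subsection{Comparison with Previous Works}
The hypotheses of \cite{BT,TBT}, and of the application to triangular systems in \cite{TK}, provide an instant at which all couplings are nonzero. For continuous couplings, $\kappa$ is then infinite on a compact interval. The Gramian conditions of \cite{BeT,TK} likewise require observability on arbitrarily short windows. Proposition \ref{nec}(iii) explains this common feature. If the $O_i$ are finite unions of intervals with no common point, then $\kappa<\infty$ by Proposition \ref{cut}(i). For such couplings $a_i(t)$, no observability theorem can cover all drifts and all gains.

Corollary \ref{odp} removes the simultaneity assumption of \cite{TBT}, together with the delay, the switching and the a priori bounds. In exchange it requires $C^2$ data, completeness from all initial states and a generic gain or input, and its observer has a nonlinear readout instead of a Luenberger correction. When the $O_i$ do have a common point, \eqref{closed} below shows that the solution is determined without any genericity.

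Observability accumulated over several unobservable modes is characterized for switched linear systems in \cite{TSL}, and a geometric sufficient condition for nonlinear systems is given in \cite{ST}. The closest combinatorial antecedent is the theorem of P\'osfai and H\"ovel \cite{PH}, which computes the generic controllability rank of a linear temporal network from disjoint time-respecting paths. A rank cannot exceed $n$. The throughput keeps counting beyond $n$, and the excess governs global injectivity.

The number $2n+1$ is familiar from \cite{Ae,Ta,So}, and $n+1$ from \cite{BGS}. The results of \cite{Ae,Ta,BGS} perturb the dynamics or the output map as functions of the state. Those of \cite{So}, and Sussmann's theorem on universal inputs \cite{Su}, assume analyticity. Here the drift is a fixed $C^2$ map, the output is a fixed coordinate, and only functions of time are varied.

\section{Preliminary Results}\label{sec:prel}

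A \emph{staircase} consists of times $t_0=\sigma_0<\cdots<\sigma_r<\sigma_{r+1}=\sup J$ and levels $c_0,\ldots,c_r\in\{1,\ldots,n-1\}$. With $c_{-1}:=0$, its \emph{gates} are the pairs $(j,i)$ such that $0\le j\le r$ and $c_{j-1}<i\le c_j$. Their number is the total rise $\sum_j(c_j-c_{j-1})_+$. A token \emph{occupies} the gate $(j,i)$ if it is at site $i$ at time $\sigma_j$. A staircase is a \emph{cut} if $O_{c_j}\cap(\sigma_j,\sigma_{j+1})=\emptyset$ for all $j$.

The first result is a max-flow min-cut theorem. Its proof uses the last-passage description of the exclusion process (see, e.g., \cite{Jo}).

\begin{prop}\label{cut}
(i) Consider a staircase and a $K$-schedule that, for each $j$, has no move at time $\sigma_j$ and no move across link $c_j$ during $(\sigma_j,\sigma_{j+1})$. Then each of the $K$ tokens occupies a gate, and no gate is occupied by two tokens. In particular, every cut has at least $\kappa(J)$ gates.

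\noindent(ii) If $\kappa(J)<\infty$, there is a cut with exactly $\kappa(J)$ gates.
\end{prop}

The second result turns determination into estimation. Fix $u$ and $\phi$, assume forward completeness, and let $X(t,\xi)$ be the solution with $X(t_0,\xi)=\xi$. For $\omega\in\R_{>0}^{2n+2}$ put
\[
Z_k(t,\xi):=\int_{t_0}^t\exp(-\omega_k(t-s))X_1(s,\xi)\,ds .
\]
With a measurable, locally bounded measurement noise $\nu$, the observer is
\begin{subequations}\label{obs}
\begin{align}
\dot z_k&=-\omega_kz_k+y+\nu,\quad z_k(t_0)=0,\quad k=1,\ldots,2n+2,\\
\hat x(t)&=X(t,\hat\xi(t)),\quad\hat\xi(t)\in\operatorname*{arg\,min}_{|\xi|\le t-t_0}|Z(t,\xi)-z(t)| .
\end{align}
\end{subequations}
It is causal. The vector $z$ is its only record of the output, while the readout uses the model on $[t_0,t]$, including the past of $u$ and $\phi$. This is a Kazantzis--Kravaris/Luenberger observer, and the next proposition adapts the arguments of \cite{AP,BA,BABS}.

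\begin{prop}\label{kkl}
For almost every $\omega$ the following holds. If the solution from $x_0$ is determined on $[t_0,T]$ and $t\ge\max\{T,t_0+|x_0|\}$, there is a constant $c(t,x_0)$ such that
\begin{equation}\label{noise}
|\hat x(t)-x(t)|\le c(t,x_0)\sup_{[t_0,t]}|\nu| .
\end{equation}
\end{prop}

Genericity will come from the following standard form of transversality, proved in the Appendix.

\begin{lemma}\label{thin}
Let $E=C^1([t_0,s];\R^q)$, let $P$ be a manifold of dimension less than $c$, and let $\Theta$ be a $C^1$ map from an open subset of $P\times E$ to $\R^c$. Then countably many thin sets cover all $v\in E$ for which there is $\zeta\in P$ with $\Theta(\zeta,v)=0$ and $\partial_v\Theta(\zeta,v)$ onto.
\end{lemma}

\begin{IEEEproof}[Proof of Proposition \ref{cut}]
(i) If the site of a token exceeds $c_j$ at time $\sigma_j$, it does so up to time $\sigma_{j+1}$. The token ends at site $1$, so there is a first $j\le r$ such that its site $i$ at time $\sigma_j$ satisfies $i\le c_j$. Then $i>c_{j-1}$, and $(j,i)$ is a gate. The sites $2,\ldots,n-1$ hold at most one token each. The only gate at site $1$ is $(0,1)$, and only token $1$ occupies it. For the last assertion, perturb any schedule away from the times $\sigma_j$ of the cut.

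(ii) With $\inf\emptyset=\infty$, define recursively
\begin{equation}\label{lpp}
\tau_{k,i}:=\inf\{t\in O_i:\ t>\tau_m\text{ for every predecessor }m\text{ of }(k,i)\}.
\end{equation}
We claim that $\tau_{\kappa+1,1}=\infty$. Otherwise all $\tau_{k,i}$ with $k\le\kappa+1$ are finite, since all these moves are reached from $(\kappa+1,1)$ by taking predecessors. The sets in \eqref{lpp} are open, so $O_i$ has points above $\tau_{k,i}$ and arbitrarily close to it. Working backwards from $(\kappa+1,1)$, we can choose $t_{k,i}\in O_i$ larger than $\tau_{k,i}$ and smaller than the times already chosen for its successors. This is a $(\kappa+1)$-schedule, a contradiction.

Starting from $(\kappa+1,1)$, pass repeatedly to a predecessor with the largest $\tau$. Each step lowers $2k-i$, and the process ends at $(2,1)$, the only move without a predecessor. In forward order we obtain moves $m_0=(2,1),\ldots,m_N=(\kappa+1,1)$. Put $\tau_{m_{-1}}:=t_0$. By \eqref{lpp}, the interval $(\tau_{m_{l-1}},\tau_{m_l})$ is disjoint from $O_i$, where $i$ is the link of $m_l$. These intervals follow one another and cover $J$ up to finitely many points.

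The link index starts at $1$, rises by one at the $\kappa-1$ steps where $k$ rises, and falls at the other steps. Deleting the empty intervals cannot increase the total rise. We obtain a cut with at most $\kappa$ gates, and by (i) it has exactly $\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{kkl}]
For $\zeta=(\xi,\rho,e)\in\R^n\times\R\times S^{n-1}$ and $\lambda\in\R$ define
\[
\eta(s,\zeta):=\int_0^1\partial_\xi X_1(s,\xi+\theta\rho e)e\,d\theta,\qquad
H(\lambda,t,\zeta):=\int_{t_0}^t\exp(-\lambda(t-s))\eta(s,\zeta)\,ds .
\]
By H1, every $\partial_\lambda^mH$ is $C^1$. Let $P$ be the set of $(t,\zeta)$, $t>t_0$, for which $\eta(\cdot,\zeta)\not\equiv0$ on $[t_0,t]$. It is open, of dimension $2n+1$. For $(t,\zeta)\in P$, the function $H(\cdot,t,\zeta)$ is entire and not identically zero, so its zeros have finite order.

For fixed integers $m_1,\ldots,m_{2n+2}\ge0$, the conditions
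\[
\partial_\lambda^{m_k}H(\omega_k,t,\zeta)=0\ne\partial_\lambda^{m_k+1}H(\omega_k,t,\zeta),\quad k=1,\ldots,2n+2,
\]
define a subset of $P\times\R^{2n+2}$ that is empty or a $C^1$ submanifold of dimension $2n+1$. Its projection to $\R^{2n+2}$ is null. Choose $\omega$ outside these countably many projections. Then the numbers $H(\omega_k,t,\zeta)$ never all vanish at a point of $P$.

For $x_0$ and $t$ as in the statement, $(t,x_0,\rho,e)\in P$ for all $\rho$ and $e$, and
\[
Z_k(t,x_0+\rho e)-Z_k(t,x_0)=\rho H(\omega_k,t,x_0,\rho,e).
\]
By compactness, $|\xi-x_0|\le c_1|Z(t,\xi)-Z(t,x_0)|$ on the ball $|\xi|\le t-t_0$. This ball contains $x_0$, so the choice of $\hat\xi$ gives
\[
|Z(t,\hat\xi)-Z(t,x_0)|\le2|z(t)-Z(t,x_0)|\le c_2\sup_{[t_0,t]}|\nu| .
\]
Since $X(t,\cdot)$ is Lipschitz on the ball, \eqref{noise} follows.
\end{IEEEproof}

\section{Proof of Proposition \ref{suff}}\label{sec:suff}

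\begin{IEEEproof}[Proof of Proposition \ref{suff}]
We treat both statements together. Let $v$ be the signal that is varied, that is, $v=\phi$ in (i) and $v=u$ in (ii). Write the system as $\dot x=F(t,x,v)$, where
\[
F_i=f_i(t,x,v)+b_i(t,x_1,v)x_{i+1},\qquad b_0=b_n:=0 .
\]
Suppose that (P) fails for $v$. Fix $I=[t_0,T]$ and a solution $x$ with $x(t_0)\in M$ and $\kappa(I)\ge n+d+1$ that is not determined on $I$. We show that a restriction of $v$ lies in one of countably many thin sets, which do not depend on these choices.

\noindent\textbf{The error equation.} If another solution $\bar x$ has the same output, put $\rho:=|\bar x(t_0)-x(t_0)|$ and $e:=(\bar x-x)/\rho$. Otherwise put $\rho:=0$, and let $e$ be a solution of the variational equation with $e_1\equiv0$ and $|e(t_0)|=1$. In both cases $e_1\equiv0$, $|e(t_0)|=1$ and
\begin{equation}\label{err}
\dot e_i=\sum_{k\le i}L_{ik}e_k+b_i(t,x_1,v)e_{i+1},\qquad
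L_{ik}:=\int_0^1\frac{\partial f_i}{\partial x_k}(t,x+\theta\rho e,v)\,d\theta .
\end{equation}
The function $L_{ik}$ is $C^1$ in $(x,e,\rho,v)$ and depends on $e$ only through $e_1,\ldots,e_i$.

By uniqueness, $e(t)$ is never zero. Let $\ell(t)\in\{1,\ldots,n-1\}$ be the number of its leading zero components, so that
\[
e_1(t)=\cdots=e_{\ell(t)}(t)=0\ne e_{\ell(t)+1}(t).
\]
Let $\Omega$ be the open set of interior points of $I$ near which $\ell$ is constant. It is dense: $\ell$ is upper semicontinuous, so it is constant near any point where it attains its minimum over an open interval. Row $\ell(t)$ of \eqref{err} gives
\begin{equation}\label{closed}
b_{\ell(t)}(t,x_1(t),v(t))=0,\quad\forall t\in\Omega .
\end{equation}

\noindent\textbf{Claim 1.} \emph{For every $h>0$ there are rational times $s_1<\cdots<s_r$ in $\Omega$, with $s_0:=t_0$ and $s_j-s_{j-1}<h$, such that the staircase with times $s_j$ and levels $\ell(s_j)$ has at least $n+d+1$ gates.}

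\noindent\textbf{Establishment of Claim 1.} Take an $(n+d+1)$-schedule whose times are distinct and lie in $\Omega$. For its $j$th move in order of time, choose a rational $s_j$ just before that move, in the same component of $\Omega$ and after the preceding move. By \eqref{closed}, the $j$th move does not cross link $\ell(s_j)$. There is no move before $s_1$. Proposition \ref{cut}(i) now gives the required number of gates. Inserting further rational points of $\Omega$ reduces the mesh and cannot decrease the total rise.

Each gate $(j,i)$ gives an equation $e_i(s_j)=0$. The main step is to show that variations of $v$ act independently on those with $j\ge1$. Along $(x,e,v)$, consider the linear system
\begin{equation}\label{lin}
\delta\dot x=F_x\,\delta x+F_v\,\delta v,\qquad
\delta\dot e=(C+B)\,\delta e+W\delta x+G\,\delta v .
\end{equation}
Here $C+B$ is the Jacobian in $e$ of the right side of \eqref{err}. The matrix $C$ is lower triangular, and $B$ has the entries $b_i$ on its superdiagonal and zeros elsewhere. The rows of $W$ and $G$ are
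\begin{equation}\label{WG}
W_i=\sum_{k\le i}e_k\,\partial_xL_{ik}+\chi_i\,e_{i+1}\,\partial_xb_i,\qquad
G_i=\sum_{k\le i}e_k\,\partial_vL_{ik}+e_{i+1}\,\partial_vb_i,
\end{equation}
where $\chi_i$ is the indicator function of $\bar O_i$. Apart from the factors $\chi_i$, \eqref{lin} is the linearization of the equations for $(x,e)$. These factors matter only for couplings that depend on $x_1$, and we account for them at the end. Fix $h>0$ with
\begin{equation}\label{mesh}
\exp\Bigl(h\max_I|C+B|\Bigr)<2 .
\end{equation}

\noindent\textbf{Claim 2.} \emph{Let $t_0\le s<s'<s+h$, $s'\in\Omega$ and $\ell(s)<\ell(s')$. For \eqref{lin} with zero initial data at $s$, the map}
\[
C_c^\infty((s,s'))\ni\delta v\longmapsto\bigl(\delta e_i(s')\bigr)_{\ell(s)<i\le\ell(s')}
\]
\emph{is onto.}

\noindent\textbf{Establishment of Claim 2.} Otherwise there is a row vector $\pi\ne0$, supported on the indices $\ell(s)<i\le\ell(s')$, with $\pi\,\delta e(s')=0$ for all $\delta v$. Define row vectors $\mu$ and $\lambda$ on $[s,s']$ by
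\begin{equation}\label{adj}
\dot\mu=-\mu F_x-\lambda W,\quad\dot\lambda=-\lambda(C+B),\qquad\mu(s')=0,\quad\lambda(s')=\pi .
\end{equation}
The derivative of $\mu\,\delta x+\lambda\,\delta e$ is $(\mu F_v+\lambda G)\delta v$. Hence
\begin{equation}\label{stat}
\mu F_v+\lambda G=0\quad\text{on }[s,s'].
\end{equation}
Introduce the products
\[
Q_{jk}:=\lambda_je_k\quad(j\ge k),\qquad w_i:=b_i\lambda_ie_{i+1},
\]
with $w_0=w_n:=0$. They all vanish at $s'$. Indeed, $\pi_j\ne0$ implies $j\le\ell(s')$, while $e_k(s')\ne0$ implies $k>\ell(s')$. This leaves only $w_{\ell(s')}(s')$, which is zero by \eqref{closed}.

We show that $Q$ vanishes on all of $[s,s']$. Put $\Delta:=|\mu|+\sum_{j\ge k}|Q_{jk}|$. The constants in the symbols $O(\cdot)$ below are uniform on $[s,s']$. From \eqref{err} and \eqref{adj},
\[
\dot Q_{jk}=-b_{j-1}\lambda_{j-1}e_k-\sum_{l\ge j}C_{lj}\lambda_le_k+\sum_{l\le k}L_{kl}\lambda_je_l+b_k\lambda_je_{k+1}.
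\]
If $j>k$, every term is a bounded multiple of a component of $Q$. If $j=k$, the two exceptions are $-w_{k-1}$ and $w_k$. Using also \eqref{WG}, we obtain
\begin{equation}\label{close}
\dot Q=O(\Delta+|w|),\qquad
\dot\mu=O(\Delta)-\sum_i\chi_i\,\lambda_ie_{i+1}\,\partial_xb_i .
\end{equation}

\noindent\emph{Case (i): $v=\phi$.} The $i$th component of \eqref{stat} reads $b_i(\mu_ix_{i+1}+\lambda_ie_{i+1})=0$. By continuity,
\[
\lambda_ie_{i+1}=-\mu_ix_{i+1}\quad\text{on }\bar O_i\cap(s,s').
\]
Both $w$ and the last sum in \eqref{close} are therefore $O(|\mu|)$, so $(\dot\mu,\dot Q)=O(\Delta)$ almost everywhere. Gronwall's inequality, applied backwards from $s'$, gives $Q\equiv0$.

\noindent\emph{Case (ii): $v=u$.} Now $\partial_xb_i=0$, so $\dot\mu=O(\Delta)$. Relation \eqref{stat} gives
\[
\sum_i\lambda_ie_{i+1}\nabla a_i(u)=O(\Delta).
\]
At any point at most one of these gradients is nonzero. Indeed, near a point where $\nabla a_i\ne0$ the set $\{a_i\ne0\}$ is dense, and by H2 the other couplings vanish identically there. Since $\dot u$ is bounded, it follows that $\dot b_i\lambda_ie_{i+1}=O(\Delta)$ for each $i$. Moreover $b_ib_{i\pm1}=0$, so
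\[
\dot w_i=\dot b_i\lambda_ie_{i+1}-b_i\sum_{l\ge i}C_{li}\lambda_le_{i+1}+b_i\sum_{l\le i+1}L_{i+1,l}\lambda_ie_l=O(\Delta+|w|).
\]
Gronwall's inequality for $(\mu,Q,w)$ again gives $Q\equiv0$.

In both cases, take $k=\ell(s)+1$, so that $e_k(s)\ne0$. From $Q_{jk}(s)=0$ we get $\lambda_j(s)=0$ for all $j>\ell(s)$. Since $\pi$ is supported on these indices, $|\lambda(s)-\pi|\ge|\pi|$. But \eqref{mesh} and \eqref{adj} give $|\lambda(s)-\pi|<|\pi|$. This contradiction proves Claim 2.

\noindent\textbf{Construction of the thin sets.} Take the times $s_j$ of Claim 1, with $h$ as in \eqref{mesh}, and put $\ell_0:=\ell(t_0)$. The number $c$ of gates $(j,i)$ with $j\ge1$ satisfies
\[
c\ge n+d+1-\ell_0 .
\]
A variation supported in $(s_{j-1},s_j)$ does not affect $\delta e$ at $s_1,\ldots,s_{j-1}$. By Claim 2 and this block triangular structure, the map sending $\delta v$ to the $c$ values $\delta e_i(s_j)$ of \eqref{lin}, with zero initial data at $t_0$, is onto $\R^c$.

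It remains to replace \eqref{lin} by a true linearization. In case (i), let $R_i\subset I\setminus\bar O_i$ be a finite union of compact intervals with rational endpoints. In case (ii), let $R_i=\emptyset$. Let $\Sigma_R$ be the system formed by $\dot x=F(t,x,v)$ and \eqref{err}, with the term $b_ie_{i+1}$ deleted for $t\in R_i$. Our pair $(x,e)$ solves $\Sigma_R$, because $b_i$ vanishes along it on $R_i$.

The linearization of $\Sigma_R$ at this pair is \eqref{lin} with $\chi_i$ replaced by the indicator function of $I\setminus R_i$. Here we use that, in case (i), $\partial_vb_i$ vanishes wherever $b_i$ does. In case (ii) the replacement has no effect. In case (i) the two indicator functions can be made arbitrarily close in $L^1$, since $I\setminus\bar O_i$ is open in $I$. Surjectivity is witnessed by $c$ variations, and so it persists for a suitable choice of the $R_i$.

Let $S$ be the unit sphere of the subspace $\{e_1=\cdots=e_{\ell_0}=0\}$, and let $P:=M\times\R\times S$. Then
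\[
\dim P=n+d-\ell_0<c .
\]
For $(x_0,\rho,e_0)\in P$ and a $C^1$ signal on $[t_0,s_r]$, let $\Theta$ be the vector of the $c$ gate values $e_i(s_j)$ of the corresponding solution of $\Sigma_R$. This is a $C^1$ map on the open set where the solution exists. At our data $\Theta=0$ and $\partial_v\Theta$ is onto. Hence $v|_{[t_0,s_r]}$ lies in one of the thin sets that Lemma \ref{thin} assigns to $\Theta$.

Finally, $\Theta$ is specified by finitely many integers and rationals: the levels $\ell(s_j)$, the times $s_1,\ldots,s_r$ and the endpoints of the intervals in $R_i$. There are only countably many such maps, and the proof is complete.
\end{IEEEproof}

\section{Proofs of Proposition \ref{nec} and Corollary \ref{odp}}\label{sec:nec}

The output depends on the initial state only through the $\kappa$ values at the gates of a minimum cut. For statement (ii) we design a drift that gives this map a transversal double point. As in Whitney's theory of immersions \cite{Wh}, such a point survives perturbation.

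\begin{IEEEproof}[Proof of Proposition \ref{nec}]
Fix a cut with $\kappa$ gates. For any drift and gain, define
\[
\Gamma(x(t_0)):=\bigl(x_i(\sigma_j)\bigr)_{(j,i)\text{ a gate}}\in\R^\kappa .
\]
Two solutions on $J$ with the same value of $\Gamma$ have the same output on $J$. Indeed, their first $c_0$ components agree at $t_0$. If their first $c_j$ components agree at $\sigma_j$, they agree up to $\sigma_{j+1}$, because $a_{c_j}=0$ there and these components satisfy a closed system. The gates at $\sigma_{j+1}$ supply any further components needed for the next step.

Statement (i) follows, since a continuous map from a nonempty open subset of $\R^n$ to $\R^\kappa$, $\kappa<n$, is not injective.

For (ii) and (iii), fix a $\kappa$-schedule with distinct times, all different from the $\sigma_j$. Around each $t_{k,i}$ choose a compact interval $I_{k,i}\subset O_i$, so that these intervals are disjoint and contain no $\sigma_j$. Let $T_1$ lie beyond all of them and beyond $\sigma_r$. We first design an auxiliary system
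\begin{equation}\label{aux}
\dot\xi_i=g_i(t,\xi_1,\ldots,\xi_i)+\gamma_i(t)a_i(t)\xi_{i+1},
\end{equation}
where the last term is absent for $i=n$, the maps $g$ and $\gamma_i\ge0$ are smooth and vanish for $t\ge T_1$, and $g$ is globally Lipschitz in $\xi$. In (ii) we may assume $0\in M$: a constant field acting just after $t_0$ translates any point of $M$ to the origin and leaves differences of solutions unchanged. Apart from this, $g$ and the $\gamma_i$ will vanish outside the intervals $I_{k,i}$.

\noindent\textbf{Available transition maps.} Let $\varsigma$ be the sign of $a_i$ on $I_{k,i}$. By using bump functions of time on successive subintervals, we can make the transition map of \eqref{aux} over $I_{k,i}$ equal to any finite composition of
\begin{itemize}
\item the shear $\xi_i\mapsto\xi_i+\varsigma\xi_{i+1}$, produced by $\gamma_i$;
\item time-one maps of smooth, globally Lipschitz triangular fields, produced by $g$.
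\end{itemize}
In the coordinates $(\xi_i,\xi_{i+1})$,
\[
\begin{pmatrix}1&\varsigma\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-\varsigma&1\end{pmatrix}
\begin{pmatrix}1&\varsigma\\0&1\end{pmatrix}
=\begin{pmatrix}0&\varsigma\\-\varsigma&0\end{pmatrix}.
\]
Taking powers, we obtain the quarter turn $U_i:(\xi_i,\xi_{i+1})\mapsto(\xi_{i+1},-\xi_i)$ and its inverse. Every field parallel to $\epsilon_n$ is triangular. After conjugation by $U_{n-1}$, the time-one map of $\psi(\xi)\epsilon_{n-1}$ is therefore available on $I_{k,n-1}$, for every smooth, globally Lipschitz function $\psi$.

\noindent\textbf{Construction of the auxiliary system.} On $I_{k,i}$ we use
\begin{itemize}
\item the identity, if $i=1$;
\item the quarter turn $U_i$, if $2\le i\le n-2$;
\item the time-one map $\Psi_k$ of a field $\psi_k\epsilon_{n-1}$, chosen below, if $i=n-1$.
\end{itemize}
Assign to token $k$ a value $\theta_k$, which is a function of the initial state. For $k<n$ it is $\xi_k(t_0)$. For $k\ge n$ it is the coordinate $\xi_{n-1}$ at the end of $I_{k,n-1}$.

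A quarter turn carries the value of the moving token to its new site. No move alters the coordinate at a site in $\{2,\ldots,n-1\}$ held by another token. Hence, between moves, $\xi_i=\theta_k$ whenever token $k$ is at site $i\in\{2,\ldots,n-1\}$. By Proposition \ref{cut}(i), the $\kappa$ tokens and the $\kappa$ gates are in bijection. Consequently, up to the order of the components,
\begin{equation}\label{gate}
\Gamma=(\theta_1,\ldots,\theta_\kappa)\quad\text{for \eqref{aux}}.
\end{equation}

\noindent\textbf{Choice of the $\psi_k$ for (ii).} We take each $\psi_k$ compactly supported, with $\psi_k(0)=\psi_k(\epsilon_n)=0$. The transition maps of all moves then fix $0$ and $\epsilon_n$, and the functions
\[
\Lambda_k(\xi,\bar\xi):=\theta_k(\bar\xi)-\theta_k(\xi),\qquad(\xi,\bar\xi)\in M\times\R^n,
\]
vanish at $(0,\epsilon_n)$. We choose the $\psi_k$ in turn so that their differentials at this point are independent. This is clear for $k<n$.

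Let $n\le k\le\kappa$. The tokens cross link $n-1$ in the order of their numbers. Hence $\theta_k=(\Psi_k)_{n-1}\circ\Xi_k$, where the transition map $\Xi_k$ up to the start of $I_{k,n-1}$ is a diffeomorphism determined by the earlier choices. If $d\psi_k=\beta$ at one of the two fixed points, the differential of $(\Psi_k)_{n-1}$ there is
\[
d\xi_{n-1}+\Bigl(\int_0^1\exp(s\beta_{n-1})\,ds\Bigr)\beta .
\]
This can be any covector with positive $(n-1)$th entry. The choices $\alpha$ at $0$ and $\bar\alpha$ at $\epsilon_n$ are independent, so
\[
d\Lambda_k=\bar\alpha\,d\Xi_k(\epsilon_n)\,d\bar\xi-\alpha\,d\Xi_k(0)\,d\xi
\]
ranges over a nonempty open subset of the cotangent space of $M\times\R^n$. That space has dimension $n+d\ge k$. We can therefore choose $d\Lambda_k$ outside the span of $d\Lambda_1,\ldots,d\Lambda_{k-1}$.

By \eqref{gate}, the map $(\xi,\bar\xi)\mapsto\Gamma(\bar\xi)-\Gamma(\xi)$ is a submersion at its zero $(0,\epsilon_n)$. Near this point it depends continuously, in the $C^1$ norm, on the coefficients $\gamma_i\in L^1(t_0,T_1)$. By the implicit function theorem, it has a zero with $\xi\in M$ and $\bar\xi\ne\xi$ for all coefficients in an $L^1$ neighborhood $\mathcal N$ of $(\gamma_i)$.

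\noindent\textbf{Return to the given couplings.} Choose smooth positive functions $(\tilde\gamma_i)$ in the interior of $\mathcal N$, equal to $1$ at $t_0$ and for $t\ge T_1+1$. There is $\delta>0$ such that $(\exp(\phi_i)\tilde\gamma_i)\in\mathcal N$ whenever $|\phi|<\delta$ on $[t_0,T_1]$. Define
\begin{equation}\label{gauge}
D_1:=1,\qquad D_{i+1}:=\tilde\gamma_iD_i,\qquad D:=\operatorname{diag}\{D_1,\ldots,D_n\},\qquad x:=D(t)\xi .
\end{equation}
This change of variables is the identity at $t_0$. It transforms \eqref{aux}, with coefficients $\exp(\phi_i)\tilde\gamma_i$, into the system with couplings $a_i$, gain $\phi$ and drift
\[
f(t,x)=\dot DD^{-1}x+Dg(t,D^{-1}x).
\]
This drift is triangular, smooth, globally Lipschitz in $x$, independent of $\phi$, and zero for $t\ge T_1+1$. Since $D$ is diagonal, equality of gate values is preserved. We obtain two distinct solutions, one starting in $M$, with the same output on $J$.

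For $t\ge T_1+1$ their difference satisfies $\dot e_i=b_ie_{i+1}$, $i<n$, and $\dot e_n=0$. Its last nonzero component is therefore constant, which proves (ii).

\noindent\textbf{Choice of the $\psi_k$ for (iii).} Take $\psi_k(\xi)=\zeta_k\xi_n$, $n\le k\le\kappa$, and the initial state $(\zeta_1,\ldots,\zeta_{n-1},1)$, where the $\zeta_k$ are real parameters. System \eqref{aux} is now linear, and $\xi_n=1$ between moves. Thus $\theta_k$ equals $\zeta_k$ plus a linear function of $\zeta_1,\ldots,\zeta_{k-1}$. By \eqref{gate}, the map $\zeta\mapsto\Gamma$ is a submersion at its zero $\zeta=0$. It still has a zero when the $\gamma_i$ are replaced by sufficiently close positive $\tilde\gamma_i$ as above. For this value of $\zeta$, \eqref{gauge} gives a linear drift and a nonzero solution of \eqref{sys} with the same gate values as the zero solution. Its output vanishes on $J$.
\end{IEEEproof}

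\begin{IEEEproof}[Proof of Corollary \ref{odp}]
(i) A schedule has finitely many moves, so $\kappa([t_0,\infty))\ge2n+1$ implies $\kappa([t_0,T])\ge2n+1$ for some $T$. Apply Proposition \ref{suff} with $M=\R^n$, and then Proposition \ref{kkl} with $\nu=0$. If every $O_i$ is unbounded, schedules of all sizes exist.

(ii) The systems in question are forward complete for every gain, so (i) gives one implication. If $\kappa([t_0,\infty))\le2n$, take the drift of Proposition \ref{nec}(ii) with $M=\R^n$ and $J=[t_0,\infty)$. For each gain in a nonempty open set, two solutions have the same output and do not approach each other, so no estimate converges to both. Since a generic property holds on a dense set, the ODP is not solvable for generic $\phi$. This argument also excludes delayed, switching and noncausal observers.
\end{IEEEproof}

\section{Conclusions}
For triangular systems with $C^2$ data and generic gains, the couplings need never be active together. Throughput $2n+1$ implies global observability for every drift and, under forward completeness, finite-time estimation without delay or switching. For output-independent couplings, this condition is also necessary for solvability of the ODP for all globally Lipschitz drifts and generic gains. The constant in the noise estimate \eqref{noise} depends on time and on the initial state, and the observer involves a global minimization. Uniform estimates and Luenberger-type designs are not addressed here.

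\appendix
\begin{IEEEproof}[Proof of Lemma \ref{thin}]
Let $\mathcal Z$ be the set of zeros of $\Theta$ at which $\partial_v\Theta$ is onto, and take a point of $\mathcal Z$. Polynomials are dense in $E$, so there is a finite-dimensional space $V$ of polynomial maps on which $\partial_v\Theta$ is onto at this point. This remains true on an open neighborhood $\mathcal O$ of the point. Choose a smaller neighborhood $P_0\times E_0\subset\mathcal O$, with $P_0$ compact and $E_0$ a closed ball, and put
\[
\mathcal K:=\{v\in E_0:\ \Theta(\zeta,v)=0\text{ for some }\zeta\in P_0\}.
\]
This set is closed, because $P_0$ is compact. For any $v\in E$, the set
\[
\{(\zeta,w)\in P\times V:\ (\zeta,v+w)\in\mathcal O,\ \Theta(\zeta,v+w)=0\}
\]
is empty or a $C^1$ manifold of dimension $\dim P+\dim V-c<\dim V$. Its projection to $V$ is null and contains $\{w\in V:v+w\in\mathcal K\}$. Hence $\mathcal K$ is thin. Since $P\times E$ is second countable, countably many of the neighborhoods $P_0\times E_0$ cover $\mathcal Z$.
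\end{IEEEproof}

\end{document}
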